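# An Overlap Theory of Cluster Trees on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The clusters of a density on a $d$-dimensional manifold can be recovered at a rate that does not depend on the ambient dimension. The optimal rate for an unknown manifold, however, has remained open since Balakrishnan et al. (2013). To resolve a relative density gap $\varepsilon$, their algorithm uses about $\varepsilon^{-(d+2)}$ samples, while the known lower bound is $\varepsilon^{-2}$. In this paper, we show that the minimax sample size, for fixed $d$ and up to one logarithm, is

$$\varepsilon^{-2}+\varepsilon^{-d(d+4)/(4(d+2))}.$$

We also determine its dependence on the cluster width, the density level and the reach. Our estimator runs in polynomial time and can be viewed through the augmentation overlap idea from contrastive learning. It uses augmentations so weak that very few samples overlap, and these few pairs reveal the volume added by curvature. For the matching lower bound, we hide fine wrinkles under a coarser random deformation. Not knowing the manifold therefore changes the exponent exactly when $d\ge7$.

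## 1 Introduction

Density clustering groups samples by the connected components of the level sets $\{f\ge\lambda\}$. As $\lambda$ varies, these components form the *cluster tree* (Hartigan, 1981). In $\mathbb R^d$, about $1/(\lambda\sigma^d\varepsilon^2)$ samples are necessary and sufficient to resolve clusters of width $\sigma$ separated by a relative density gap $\varepsilon$ (Chaudhuri and Dasgupta, 2010).

Balakrishnan et al. (2013) studied data on a $d$-dimensional manifold of reach $\tau$ in $\mathbb R^D$. When the manifold is known, they recover the Euclidean rate. When it is unknown, their bound has $\min\{\sigma,\varepsilon\tau\}$ in place of $\sigma$, which costs up to a factor $\varepsilon^{-d}$. They sketch why their family of algorithms must pay $\varepsilon^{-d/2}$, and leave two questions open:

> *What is the minimax rate for cluster trees on an unknown manifold? Can an estimator that adapts to the geometry match the rate available when the manifold is known?*

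The difficulty is that density is mass divided by volume, and the volume of an unknown manifold must also be learned.

Our overlap-graph viewpoint and terminology come from the augmentation overlap theory of Zhang, Wang and Wang (2025). They join two samples when their augmented views overlap, and show that chains of overlaps hold a class together. They also use the average frequency of overlaps as a label-free measurement, the Average Confusion Ratio. Our estimator has analogues of both ideas, at different augmentation strengths. A weighted overlap average under *weak* augmentation measures the density, and an overlap graph under *strong* augmentation connects the clusters.

The resulting sample size is

$$
\mathcal N=\frac1{\lambda\sigma^d}\left[\frac1{\varepsilon^2}+\left(\frac{\sigma^2}{\varepsilon\tau^2}\right)^{\kappa_d}\right],
\qquad \kappa_d=\frac{d(d+4)}{4(d+2)}. \tag{1}
$$

The paper proceeds as follows:

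- In Section 2, we review earlier work, and in Section 3 we define the problem.
- In Section 4, we give an efficient estimator that needs $\mathcal N$ samples, up to one logarithm.
- In Section 5, we prove that every estimator needs a constant multiple of $\mathcal N$ samples.
- In Section 6, we describe when an unknown geometry has a statistical cost.

***Remark.*** Our constants depend on $d$ and are not optimized. They do not depend on $D$. The lower bound requires $D\ge d+2$. We treat samples that lie exactly on the manifold, and do not address the separate question of tubular noise.

## 2 Related Work

***1) View of Cluster Tree Estimation.*** Chaudhuri and Dasgupta (2010) and Chaudhuri et al. (2014) analyzed robust single linkage in Euclidean space. Eldridge et al. (2015) strengthened the notion of consistency, and Wang et al. (2019) obtained optimal rates for Hölder densities. Jiang (2017) studied individual level sets on manifolds under regularity conditions on the density. To our knowledge, Balakrishnan et al. (2013) give the best previous bounds in the model considered here.

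***2) View of Manifold Inference.*** Aamari and Levrard (2019) give minimax rates for tangent spaces. Berenfeld and Hoffmann (2021) study pointwise density estimation on an unknown submanifold, and Divol (2022) studies measure estimation in Wasserstein distance. Clustering requires only suitable regional averages of the density, and our estimator exploits this.

***Other Sources of Our Techniques.*** Rare close pairs are a classical tool for quadratic functionals (Bickel and Ritov, 1988) and uniformity testing (Paninski, 2008). They also appear in random-design regression, including as corrections to a pilot fit (Robins et al., 2008; Shen et al., 2020). Our wrinkles are randomized versions of the spirals of Nash (1954). Reducing clustering to locating a low-density region follows Chaudhuri and Dasgupta (2010).

## 3 Problem Setup

***Data.*** Let $M\subset\mathbb R^D$ be a compact $d$-dimensional $C^2$ submanifold without boundary. Its *reach* is at least $\tau$, meaning that every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$. We observe $n$ independent samples from a density $f$ with respect to the volume measure of $M$. Both $M$ and $f$ are unknown, and $f$ need not be continuous or bounded.

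***Clusters.*** Write $B(x,a)$ for the open Euclidean ball and $A_\sigma=\{x\in M:\operatorname{dist}(x,A)\le\sigma\}$.

**Definition 3.1 (Balakrishnan et al., 2013).** Connected sets $A,A'\subset M$ are *$(\sigma,\varepsilon)$-separated* if some $S\subset M$ meets every path in $M$ from $A$ to $A'$ and satisfies

$$\sup_{S_\sigma}f<(1-\varepsilon)\inf_{A_\sigma\cup A'_\sigma}f .$$

We call this infimum the *level* of the pair.

***Evaluation.*** An estimator returns a family of subsets of the sample, called clusters, any two of which are nested or disjoint. It *resolves* $A,A'$ if the samples in $A$ and those in $A'$ are contained in two disjoint clusters. It is given $d,\sigma,\varepsilon,\tau$ and a confidence parameter $\delta$.

***Scale Adjustment.*** We assume $0<\varepsilon\le1/2$ and $0<\sigma\le\tau$. Separation persists when $\sigma$ decreases, so the upper bound also covers larger widths with $\tau$ in place of $\sigma$. Since (1) is invariant under rescaling, all constructions and proofs take $\tau=1$. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, depend only on $d$.

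## 4 Improved Bounds under Weak Augmentation Overlap

***Limitations of Previous Analysis.*** Robust single linkage compares the number of samples in a ball with the volume of a flat ball. Each ball must be flat to relative accuracy $\varepsilon$, and must also contain about $\varepsilon^{-2}$ samples. Even a second-order volume estimate limits the radius to about $\sqrt\varepsilon$.

***A New View of Overlap as a Volume Measurement.*** We first describe the idea informally. Suppose that tangent planes have been fitted on patches of radius $H$. The relative volume error is then of order $H^2$, and its leading term is half the mean squared slope of $M$ over the plane.

Now augment each sample by a tangential displacement of size at most $r/2$, where $r\ll H$. When two augmentation supports overlap, the chord between the samples measures this slope. It suffices to average over a whole region, so most patches need not contain any overlapping pair. Balancing the cost of the planes against the noise in this average determines $H$.

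***The Estimator.*** For a small constant $c_1$, set

$$r=c_1\min\{\sigma,\sqrt\varepsilon\},\qquad H=\big(r^{d+4}(c_1\sigma)^d\big)^{1/(2d+4)}.$$

Since $H^{-d}=(c_1\sigma)^{-d}\max\{1,\sigma^2/\varepsilon\}^{\kappa_d}$, these scales satisfy

$$
r\le H\le c_1\sigma,\qquad H^2\le r,\qquad H^{2d+4}\le\sigma^dr^d\varepsilon^2,\qquad H^{-d}\lesssim\lambda\mathcal N. \tag{2}
$$

Use half of the data as a pilot sample. Divide the rest into $L$ groups of equal size $m$, ignoring any remainder, where $L$ is the least odd integer above $8\log(4n/\delta)$.

**Step 1: anchors.** For a pilot point $z$, greedily choose pilot points $z_1,\dots,z_d\in B(z,H)$. Each $z_i$ maximizes the distance from $z_i-z$ to the span of the earlier differences. Call $z$ *certified* if all $d$ distances are at least $H/4$, and let $\widehat T_z$ be the resulting span. The anchors $Z$ are a maximal set of certified points with pairwise distances at least $8H$.

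**Step 2: mass and weak overlap.** For an anchor $z$ and $x\in B(z,4H)$, write $x-z=u+w$ with $u\in\widehat T_z$ and $w\perp\widehat T_z$. Write $x'-z=u'+w'$ in the same way. Let $K$ be the probability density on $\widehat T_z$ proportional to $(1-|u|^2/H^2)_+^2$, and let $v_d$ be the volume of the unit $d$-ball. With $\Lambda=C_0H^2$, define

$$
a_z(x)=K(u),\qquad
o_z(x,x')=K\Big(\frac{u+u'}2\Big)\frac{\mathbf 1\{0<|u-u'|\le r\}}{v_dr^d}\left(\Lambda-\frac d2\frac{|w-w'|^2}{|u-u'|^2}\right).
$$

Both functions are zero if an argument lies outside $B(z,4H)$.

**Step 3: density.** Let $Z(z)=Z\cap B(z,\sigma/4)$. If $|Z(z)|<c_2(\sigma/H)^d$, set $\widehat f(z)=0$. Otherwise, let $\bar a$ and $\bar o$ be the averages of $a_{z'}$ and $o_{z'}$ over $z'\in Z(z)$. In each group, compute

$$\widehat a=\frac1m\sum_i\bar a(X_i),\qquad \widehat o=\frac1{m(m-1)}\sum_{i\ne j}\bar o(X_i,X_j),$$

and take the positive root $t$ of

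$$\widehat a/t+\widehat o/t^2=1+\Lambda. \tag{3}$$

Take $t=0$ if both statistics vanish. Let $\widehat f(z)$ be the median of the $L$ roots.

**Step 4: strong overlap.** For each $t>0$, keep the anchors with $\widehat f(z)\ge t$. Join two of them when their balls of radius $10H$ overlap. Each connected component defines a cluster, consisting of the samples whose nearest anchor is in that component.

The key fact is that the unknown geometry cancels between the two statistics.

**Lemma 4.1 (Volume Cancellation).** *For $C_0$ large enough and $c_1$ small enough, every anchor has $o_z\ge0$ on $M\times M$, and*

$$\left|\int_Ma_z+\iint_{M\times M}o_z-(1+\Lambda)\right|\le\frac\varepsilon{20}.$$

Nonnegativity makes both statistics increasing in $f$. We can therefore compare an arbitrary density with a constant one, without any smoothness assumption.

**Lemma 4.2 (Density Bounds).** *Let $f_-(z)$ and $f_+(z)$ be the infimum and supremum of $f$ on $M\cap B(z,\sigma/2)$. If $n\ge C\max\{1,\mathcal N\}\log(n/\delta)$, the following hold with probability at least $1-\delta$.*

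- *(a) If $p\in M$ and $f\ge\lambda$ on $M\cap B(p,3H)$, then $B(p,9H)$ contains an anchor.*
- *(b) Every anchor has $\widehat f(z)\le(1+\varepsilon/4)\max\{f_+(z),\lambda/2\}$.*
- *(c) Every anchor with $f_-(z)\ge\lambda$ has $\widehat f(z)\ge(1-\varepsilon/4)f_-(z)$.*

**Theorem 4.3 (Guarantees on an Unknown Manifold).** *Let $0<\delta<1/2$. If $n\ge C\mathcal N\log(n/\delta)$, then with probability at least $1-\delta$ the estimator resolves every $(\sigma,\varepsilon)$-separated pair of level at least $\lambda$. It does not use $\lambda$, and performs a number of arithmetic operations polynomial in $n$ and $D$.*

***Discussion.*** Table 1 compares the bounds. For example, when $d=10$, the exponent falls from $12$ to $35/12$. For every $d\ge5$, our rate is also below the barrier sketched for robust single linkage.

**Table 1.** Sample size as $\varepsilon\to0$ with $d,\sigma,\tau,\lambda$ fixed, omitting logarithms.

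| Setting | Bound | Reference |
|---|---|---|
| Known manifold, upper and lower | $\varepsilon^{-2}$ | Chaudhuri and Dasgupta (2010); Balakrishnan et al. (2013) |
| Unknown manifold, upper | $\varepsilon^{-(d+2)}$ | Balakrishnan et al. (2013) |
| Robust single linkage, sketched lower | $\varepsilon^{-d/2}$ | Balakrishnan et al. (2013) |
| **Unknown manifold, upper and lower** | $\varepsilon^{-\max\{2,\kappa_d\}}$ | This work |

## 5 From Upper Bounds to Minimax Optimality

We now show that the second term of (1) is unavoidable. Wrinkles of wavelength $r\asymp\sqrt\varepsilon$ and height $r^2$ preserve the reach up to a constant. They also increase the volume by a relative amount $\varepsilon$, and so lower the density. We randomize them so that a sample reveals nothing about this stretching unless another sample lies within distance about $r$.

This alone would give the exponent $d/4$. To reach $\kappa_d$, we add a random deformation at scale $H$. Its unknown slope masks the wrinkle, and reduces the information in each overlapping pair to order $(r/H)^4$.

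**Theorem 5.1 (Lower Bound).** *Let $D\ge d+2$ and $\lambda\sigma^d\le c$. Suppose that $30\le n\le c\mathcal N$. For every estimator, possibly randomized, there are a smooth manifold of reach at least $\tau$, a density on it, and a $(\sigma,\varepsilon)$-separated pair of level at least $\lambda$ that the estimator fails to resolve with probability at least $1/3$.*

Some condition $\lambda\sigma^d\lesssim1$ is necessary for such a pair to exist, because $f$ integrates to one. Theorems 4.3 and 5.1 thus identify the minimax sample size as $\mathcal N$, up to one logarithm.

## 6 Analysis of Dimension and Cluster Width

Comparing the two terms of (1) answers the second question of the introduction. Note that $\kappa_d$ increases with $d$, and that $\kappa_6=15/8<2<77/36=\kappa_7$.

**Corollary 6.1.** *Let $D\ge d+2$ and $\lambda\sigma^d\le c$. Up to constants and logarithms, there are three regimes.*

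- *(a) **Low dimension.** If $d\le6$, the known-manifold rate is attainable for every $\sigma\le\tau$.*
- *(b) **Narrow clusters.** If $d\ge7$ and $\sigma\le\tau\varepsilon^{1/2-1/\kappa_d}$, the known-manifold rate is again attainable.*
- *(c) **Wide clusters.** Otherwise, not knowing the manifold multiplies the sample size by $\varepsilon^2(\sigma^2/(\varepsilon\tau^2))^{\kappa_d}$.*

In regime (c), at the minimax sample size, a sample at density $\lambda$ overlaps about $(r/H)^d$ others under weak augmentation, up to a logarithm. For fixed $\sigma$, this tends to zero with $\varepsilon$. The optimal estimator therefore measures volume with an overlap graph in which almost all such samples are isolated.

## 7 Conclusion

In this paper, we determined the minimax sample size for cluster trees on an unknown manifold, up to one logarithm and constants depending on $d$. Augmentation overlap explains both bounds. Overlapping pairs supply the volume correction that the estimator needs, and in the hard instances they carry essentially all the information that distinguishes the trees. The logarithmic gap, codimension one, and adaptation to unknown $\sigma$ and $\tau$ remain open.

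## Appendix A. Proofs

### A.1 Geometric Preliminaries

Let $\Pi_x$ and $\Pi_T$ be the orthogonal projections onto $T_xM$ and a subspace $T$. We use three published facts.

- **(G1)** For $x,y\in M$, $|(I-\Pi_x)(y-x)|\le|y-x|^2/2$ (Federer, 1959, Theorem 4.18).
- **(G2)** For $x,y\in M$, $\|\Pi_x-\Pi_y\|\le|x-y|$. This follows from the bound $\sin(\angle(T_xM,T_yM)/2)\le|x-y|/2$ of Boissonnat et al. (2019).
- **(G3)** Suppose that an ambient diffeomorphism, its inverse and its derivative have Lipschitz constants $L_1,L_2,L_3$. It maps a set of reach at least $t$ to a set of reach at least $t/((L_1+L_3t)L_2^2)$ (Federer, 1959, Theorem 4.19).

**Lemma A.1.** *Let $z\in M$ and $a\le1/20$. Let $T$ be a $d$-dimensional subspace with $\vartheta=\|\Pi_T-\Pi_z\|\le1/10$. Then*

$$M\cap B(z,a)=\{z+u+\varphi(u):u\in U\},\qquad B_T(0,a/2)\subset U\subset B_T(0,a).$$

*The map $\varphi:U\to T^\perp$ is $C(a+\vartheta)$-Lipschitz, and $D\varphi$ is $C$-Lipschitz. The volume element is*

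$$J=1+\tfrac12\|D\varphi\|_F^2+O((a+\vartheta)^4).$$

*In particular, $\operatorname{vol}(M\cap B(z,a))\asymp a^d$.*

*Proof.* For $x,y\in M\cap B(z,a)$, (G1) and (G2) give

$$|(I-\Pi_T)(x-y)|\le(2a+\vartheta)|x-y|\le|x-y|/5.$$

Hence $x\mapsto\Pi_T(x-z)$ is injective with a $1.03$-Lipschitz inverse, and $\varphi$ has the stated Lipschitz constant. The projection is a local diffeomorphism, so its image $U$ is open. Points over $B_T(0,a/2)$ lie within $0.52a$ of $z$. By compactness, $U\cap B_T(0,a/2)$ is also relatively closed, and is therefore the whole ball.

At $y=z+u+\varphi(u)$ we have

$$D\varphi(u)=(I-\Pi_T)\Pi_y(\Pi_T\Pi_y|_T)^{-1},$$

which is Lipschitz by (G2). Finally, expand $J=\det(I+D\varphi^\top D\varphi)^{1/2}$. ∎

### A.2 Proof of Lemma 4.1

Let $Y$ have columns $z_i-z$. Certification gives $\det(Y^\top Y)\ge(H/4)^{2d}$ and $\|Y\|\le\sqrt dH$, so the least singular value of $Y$ is at least $cH$. By (G1), $\|(I-\Pi_z)Y\|\lesssim H^2$. Thus $\|\Pi_{\widehat T_z}-\Pi_z\|\lesssim H$.

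Apply Lemma A.1 with $a=4H$. The chart covers $B_{\widehat T_z}(0,2H)$ and $\varphi$ is $CH$-Lipschitz. This gives $o_z\ge0$ for large $C_0$, and

$$\int_Ma_z=1+\frac12\int K\|D\varphi\|_F^2+O(H^4). \tag{4}$$

Let $v$ be uniform in $B_{\widehat T_z}(0,r)$ and put $e=v/|v|$. Define

$$\Delta_v(u)=\frac{\varphi(u+v/2)-\varphi(u-v/2)}{|v|}=\int_{-1/2}^{1/2}D\varphi(u+sv)e\,ds.$$

The last factor of $o_z$ is $O(H^2)$, and $J=1+O(H^2)$. Changing to midpoint and difference coordinates therefore gives

$$\iint o_z=\Lambda-\frac d2\,\mathbb E_v\int K|\Delta_v|^2+O(H^4). \tag{5}$$

The vector $D\varphi(u+sv)e$ varies by $O(r)$ as $s$ varies. By the variance identity,

$$|\Delta_v(u)|^2=\int_{-1/2}^{1/2}|D\varphi(u+sv)e|^2ds+O(r^2).$$

Put $K_v(u)=\int_{-1/2}^{1/2}K(u-sv)\,ds$. The gradient of $K$ is $CH^{-d-2}$-Lipschitz, and the linear term in $s$ integrates to zero. Hence $\int|K_v-K|\lesssim r^2/H^2$. Since $\|D\varphi\|\lesssim H$,

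$$\int K|\Delta_v|^2=\int K_v|D\varphi\,e|^2+O(r^2)=\int K|D\varphi\,e|^2+O(r^2).$$

We have $\mathbb E_v|D\varphi\,e|^2=\|D\varphi\|_F^2/d$, so the slope terms in (4) and (5) cancel. The remaining error is $O(r^2+H^4)=O(c_1^2\varepsilon)$, with a constant independent of $c_1$. ∎

### A.3 Proof of Lemma 4.2

**The pilot sample.** Let $\mathcal G=\{p\in M:f\ge\lambda\text{ on }M\cap B(p,H)\}$, and take a maximal $H/8$-separated subset of $\mathcal G$. The balls of radius $H/16$ around its points are disjoint, and each has probability at least $c\lambda H^d$. By (2), there are at most $n$ such balls, and with probability at least $1-\delta/2$ all contain a pilot point. Fix such a pilot sample. Every point of $\mathcal G$ is then within $H/4$ of a pilot point.

Let $p$ be as in (a), and let $y$ be a pilot point within $H/4$ of it. Then $M\cap B(y,H)\subset\mathcal G$. Given a subspace $V$ of dimension less than $d$, choose a unit vector $e\in T_yM$ orthogonal to $V$. By Lemma A.1, some $x\in M$ satisfies

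$$\langle x-y,e\rangle=H/2,\qquad |x-y|\le0.52H.$$

A pilot point within $H/4$ of $x$ lies in $B(y,H)$ and has distance at least $H/4$ from $y+V$. Thus every greedy step succeeds, and $y$ is certified. Maximality of $Z$ proves (a).

If $f_-(z)\ge\lambda$, part (a) shows that the balls of radius $9H$ around $Z(z)$ cover $M\cap B(z,\sigma/20)$. Comparing volumes gives $|Z(z)|\ge c_2(\sigma/H)^d$ for a suitable $c_2$. It remains to treat anchors that pass this test, since (b) is trivial for the others.

**Variance in one group.** The balls $B(z',4H)$ for $z'\in Z(z)$ are disjoint and lie in $B(z,\sigma/2)$. Consequently,

$$\bar a\lesssim\frac1{\sigma^d},\qquad \bar o\lesssim\frac{H^2}{\sigma^dr^d},\qquad \sup_x\int_M\bar o(x,\cdot)\lesssim\frac{H^2}{\sigma^d}.$$

Also, $\int\bar a\lesssim1$ and $\iint\bar o\lesssim H^2$.

Write $W(t)=\widehat a/t+\widehat o/t^2$. Suppose that the sampling density on $M\cap B(z,\sigma/2)$ is at most $\ell$, where $\ell\ge\lambda/2$. For a U-statistic,

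$$\operatorname{Var}\widehat o\le\frac4m\,\mathbb E\big[\mathbb E(\bar o\mid X_1)^2\big]+\frac2{m(m-1)}\,\mathbb E\bar o^2.$$

For $t\in[\ell/2,2\ell]$, the bounds above therefore give

$$\operatorname{Var}W(t)\lesssim\frac1{m\lambda\sigma^d}+\frac{H^4}{m^2\lambda^2\sigma^dr^d}.$$

By assumption, $m\lambda$ is a large multiple of both $\sigma^{-d}\varepsilon^{-2}$ and $H^{-d}$. By (2), the variance is at most $\varepsilon^2/256$. Thus $W(t)$ deviates from its mean by $\varepsilon/8$ or more with probability at most $1/4$.

**The upper estimate.** We may assume $f_+(z)<\infty$. Take $\ell=\max\{f_+(z),\lambda/2\}$ and $t=(1+\varepsilon/4)\ell$. Lemma 4.1 and nonnegativity give

$$\mathbb EW(t)\le\frac{1+\Lambda+\varepsilon/20}{1+\varepsilon/4}\le1+\Lambda-\varepsilon/8.$$

Since $W$ is decreasing, the root of (3) is at most $t$ with probability at least $3/4$.

**The lower estimate.** Take $\ell=f_-(z)$ and $t=(1-\varepsilon/4)\ell$. For the analysis only, retain each sample $x\in B(z,\sigma/2)$ independently with probability $\ell/f(x)$. Replace each deleted sample by a symbol on which both kernels vanish. This can only decrease $W(t)$.

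The retained density on the ball is exactly $\ell$. The variance bound therefore applies to the thinned statistic, whose mean is at least

$$(1+\Lambda-\varepsilon/20)(1+\varepsilon/4)\ge1+\Lambda+\varepsilon/8.$$

The original root is thus at least $t$ with probability at least $3/4$.

By Hoeffding's inequality, each median violates each bound with probability at most $e^{-L/8}$. A union bound over at most $n$ anchors proves (b) and (c). ∎

### A.4 Proof of Theorem 4.3

If any pair of level at least $\lambda$ exists, then $\lambda\sigma^d\lesssim1$ and $\mathcal N\gtrsim1$. We may therefore work on the event of Lemma 4.2. Let $A,A'$ have level $\ell\ge\lambda$ and separator $S$. Consider the graph at $t=(1-\varepsilon/4)\ell$.

**Connectedness.** The nearest anchor of any $p\in A$ is within $9H$, by (a). It is kept, by (c). Any two points of $A$ are joined by a chain in $A$ with steps of length at most $H$. The corresponding anchors are successively within $19H$, so they belong to one component. The same holds for $A'$.

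**Separation.** Suppose that these two components coincide. By Lemma A.1, any point of $M$ within $20H$ of an anchor $z$ is joined to it by a path in $M\cap B(z,40H)$. Concatenating such paths gives a path from $A$ to $A'$, which must meet $S$. Hence some kept anchor $z$ is within $40H\le\sigma/2$ of $S$. By (b),

$$\widehat f(z)\le(1+\varepsilon/4)(1-\varepsilon)\ell<t,$$

a contradiction.

The graphs are nested in $t$, so the output is a hierarchy. All steps use only linear algebra, sums over pairs, quadratic equations, sorting and graph search. ∎

### A.5 A Second-Order Hellinger Bound

For finite measures, write $h^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The function $h$ is a metric, and $h^2$ is jointly convex and does not increase under pushforward. For probability measures, $h^2$ is subadditive over products and $\mathrm{TV}\le h$.

**Lemma A.2.** *Let $F_t\ge0$ for $t\in[-1,1]$, with $F_t^{1/4}$ twice continuously differentiable in $t$. Suppose that, for all $t$,*

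$$\int_{\{F_t>0\}}F_t\big(|\partial_t\log F_t|^4+|\partial_t^2\log F_t|^2\big)\le\Gamma.$$

*Then $h^2\big((F_1+F_{-1})/2,\,F_0\big)\le\Gamma$.*

*Proof.* Put $G_t=F_t^{1/4}$. Pointwise,

$$0\le\sqrt{\frac{G_1^4+G_{-1}^4}2}-\frac{G_1^2+G_{-1}^2}2\le\frac{(G_1-G_{-1})^2}2$$

and

$$\left|\frac{G_1^2+G_{-1}^2}2-G_0^2\right|\le\frac12\int_{-1}^1|\partial_t^2(G_t^2)|\,dt.$$

Minkowski's inequality gives

$$h\le2\sup_{|t|<1}\|\partial_tG_t\|_4^2+\sup_{|t|<1}\|\partial_t^2(G_t^2)\|_2.$$

Both derivatives vanish where $F_t=0$. Elsewhere, writing $l=\log F_t$, they equal $G_tl'/4$ and $G_t^2(l''/2+l'^2/4)$. Thus $h\le(\frac18+\frac12+\frac14)\sqrt\Gamma$. ∎

### A.6 Proof of Theorem 5.1

#### A.6.1 Reduction to Testing

Fix a smooth convex body in $\mathbb R^{d+1}$ whose boundary $M_0$ has reach at least $4$ and contains $[-100,100]^d\times\{0\}$. View $M_0$ in $\mathbb R^d\times\mathbb C\subset\mathbb R^D$.

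For a smooth $g:\mathbb R^d\to\mathbb C$, let $M$ be the image of $M_0$ under $(x,y)\mapsto(x,y+g(x))$. If the first two derivatives of $g$ have norm at most $1/10$, then (G3) shows that $M$ has reach at least $1$. All mass will lie on the graph of $g$ over $\Omega=[-11\sigma,11\sigma]^d$.

Let $B_-,B_0,B_+$ be the cubes of side $\sigma$ centered at $-9.5\sigma e_1$, $0$ and $9.5\sigma e_1$. Given a function $0\le q\le2$, lift the measure

$$\left(2\lambda q\,\mathbf 1_\Omega+\frac1{6\sigma^d}\mathbf 1_{B_-\cup B_0\cup B_+}\right)dx$$

to the graph, and call the result $\widetilde P$. Its total mass lies in $[1/2,1]$ because $\lambda\sigma^d\le c$. The sampling distribution is its normalization.

We construct two priors on $(g,q)$, called worlds. In the left world, $S=M\cap\{x_1=-5\sigma\}$. The sets $A$ and $A'$ are the parts of the graph over $[-10\sigma,10\sigma]^d$ with $x_1\le-9\sigma$ and $x_1\ge-\sigma$, respectively. In the right world these conditions are reflected. Let $x_*=\mp5\sigma$ be the position of the separator.

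Success in the left world requires a cluster containing the samples over $B_0\cup B_+$ and none over $B_-$. Success in the right world requires the reflected cluster. If all three cubes contain samples, these clusters intersect and neither contains the other. A hierarchy cannot contain both.

The probability that some cube is empty is at most $3(5/6)^{30}<0.02$. It thus suffices to make the two sample laws within $0.1$ in total variation.

Consider a Poisson process of intensity $8n\widetilde P$. Except with probability $4/(9n)\le0.015$, it contains at least $n$ points, and a random selection of $n$ of them is an independent sample. It therefore suffices to make the two mixed Poisson processes within $0.05$.

#### A.6.2 The First Term

Take $g=0$ and $q=1-2\varepsilon\mathbf 1\{|x_1-x_*|\le2\sigma\}$. The pair $A,A'$ is separated and has level at least $\lambda$. The squared Hellinger distance between Poisson processes is at most that between their intensities, which here is $O(n\lambda\sigma^d\varepsilon^2)$. This proves the bound $c/(\lambda\sigma^d\varepsilon^2)$.

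If $d\le6$, or if $\sigma^2/\varepsilon$ is bounded by a constant, this bound is already of order $\mathcal N$. From now on, assume that $d\ge7$ and that $\sigma^2/\varepsilon$ is sufficiently large.

#### A.6.3 The Construction for the Second Term

For a small constant $\gamma$, redefine

$$r=\frac{\sqrt{6\varepsilon}}\gamma,\qquad H=(r^{d+4}\sigma^d)^{1/(2d+4)},\qquad \eta=\frac rH.$$

Then $\eta$, $H/\sigma$ and $H^2/r$ are as small as we wish. Moreover,

$$\eta^{d+4}=(H/\sigma)^d,\qquad H^{-d}\asymp\sigma^{-d}(\sigma^2/\varepsilon)^{\kappa_d}. \tag{6}$$

**Fine cells.** Fix a smooth real function $\beta$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\beta(v-j)^2=1$. The fine cells are the cubes $x_c+r(-1,1)^d$, with $x_c\in r\mathbb Z^d$, that meet $\Omega$. Put

$$\psi_c(x)=\gamma r^2\beta(v)\exp\big(i(U_c+b_cs_cv_1)\big),\qquad v=(x-x_c)/r.$$

Here $U_c$ is uniform on $[0,2\pi)$ and $s_c$ is a uniform sign. The flag $b_c$ is $1$ if $|(x_c)_1-x_*|\le2\sigma$, and $0$ otherwise. Direct differentiation gives

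$$\tfrac12|\nabla\psi_c|^2=3\varepsilon\big(|\nabla\beta(v)|^2+b_c\beta(v)^2\big). \tag{7}$$

**Coarse cells.** Assign each fine cell a parent $Q=x_Q+H(-1,1)^d$, where $x_Q$ is a nearest point of $H\mathbb Z^d$ to $x_c$. Fix a smooth cutoff $\chi$, supported in $(-1,1)^d$ and equal to $1$ on $[-3/4,3/4]^d$. For each parent, put

$$\phi_Q(x)=\gamma H^2\chi(u)\Phi_Q(u),\qquad u=(x-x_Q)/H,\qquad \Phi_Q(u)=\sum_{\alpha\in\mathbb Z_{\ge0}^d}2^{-|\alpha|}\xi_{Q,\alpha}u^\alpha.$$

The real and imaginary parts of each $\xi_{Q,\alpha}$ have density proportional to $(1-s^2)_+^{12}$. All random variables are independent. Since $\eta\le1/4$, a parent's cutoff equals $1$ on each of its fine cells.

**The instance.** Set

$$g=\sum_Q\phi_Q+\sum_c\psi_c,\qquad \omega(x)=\sum_cb_c\,\beta\Big(\frac{x-x_c}r\Big)^2,\qquad q=1+\tfrac12|\nabla g|^2-3\varepsilon\omega.$$

Each point lies in at most $2^d$ cells of either type, and $\Phi_Q$ has bounded $C^2$ norm on $[-1,1]^d$. Thus $|\nabla g|\lesssim\gamma H$ and $\|\nabla^2g\|\lesssim\gamma$. The reach condition holds for small $\gamma$.

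The volume element is $J=1+\frac12|\nabla g|^2+O(H^4)$. Therefore

$$|q/J-(1-3\varepsilon\omega)|\le C(H^4+\varepsilon H^2)\le\varepsilon/2.$$

On $\Omega$, we have $\omega=1$ where $|x_1-x_*|\le\sigma$, and $\omega=0$ where $|x_1-x_*|\ge3\sigma$. Up to a common factor of at least $2\lambda$, the density is thus at most $1-5\varepsilon/2$ on $S_\sigma$ and at least $1-\varepsilon/2$ on $A_\sigma\cup A'_\sigma$. Every realization is a valid instance.

#### A.6.4 Reduction to One Coarse Cell

Color each grid by the parities of its coordinates. Cells of one color are disjoint. Pass from the left world to the right world in $4^d$ steps, one for each combination of fine color and parent color. In each step, change the flags of that combination which differ between the worlds. Call the changed cells and their parents *active*.

Fix a step and condition on the variables of all inactive cells. The processes over the active parents are independent, and the process elsewhere is independent of them and unchanged in law. There are $O((\sigma/H)^d)$ active parents, and none meets $B_-\cup B_0\cup B_+$.

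Let $\mu=16n\lambda H^d$. We prove below that, for $\mu\le1$, the two laws over one active parent satisfy

$$h^2\lesssim\mu^2\eta^{d+4}. \tag{8}$$

By (6), each step then changes the law by $O(\mu)$ in total variation. The total change is at most $0.05$ when $n\le c/(\lambda H^d)$. By (6) again, this is the second term of the theorem.

#### A.6.5 Proof of Equation (8)

Use the coordinate $u$ in the parent, so that the intensity is $\mu q\,du$ on the part lying in $\Omega$. Subtract the known terms from the observed height $g$ and divide by $\gamma H^2$. A point at $u$ then has the mark

$$\chi(u)\Phi(u)+\eta^2\Psi(u),\qquad \Psi=\frac\psi{\gamma r^2},\qquad \psi=\sum_{c\text{ active}}\psi_c.$$

The function $\Psi$ is bounded and $O(1/\eta)$-Lipschitz in $u$. Gradients below are still taken in $x$. By (7) and the disjointness of the active fine cells,

$$q=\bar q+\langle V,\nabla\psi\rangle,\qquad V=\nabla(g-\psi).$$

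Here $\bar q$ and $V$ depend on $\Phi$, but not on the active flags, phases or signs. We have $|V|\lesssim H$ and $|\nabla\psi|\lesssim r$.

**Step 1: the probability of empty space.** The Poisson likelihood contains the factor $\exp(-\mu\int q\,du)$. Replace it by $\exp(-\mu\int\bar q\,du)$.

Given $\Phi$, the difference $X=\int(q-\bar q)\,du$ is a sum of $O(\eta^{-d})$ independent centered terms, each of size $O(\eta^dHr)$. Comparing the joint measures of the data and the hidden variables, the replacement costs at most

$$\mathbb E(1-e^{\mu X/2})^2\lesssim\mu^2\eta^dH^2r^2\le\mu^2\eta^{d+4}$$

in $h^2$. The last inequality uses $H^3\le r$.

After this replacement, the measure of ordered configurations with $k$ positions $\mathbf u=(u_1,\dots,u_k)$ is $(\mu^k/k!)\,d\mathbf u\,\nu_{\mathbf u}$, where

$$\nu_{\mathbf u}(E)=\mathbb E\Big[e^{-\mu\int\bar q\,du}\prod_{i=1}^kq(u_i)\,\mathbf 1\{\text{marks}\in E\}\Big].$$

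Let $\nu'_{\mathbf u}$ be the same measure after the flags change. Both have mass at most $2^k$. They coincide for $k=0$, and Step 2 shows that they coincide for $k=1$. It therefore suffices to prove

$$\int h^2(\nu_{\mathbf u},\nu'_{\mathbf u})\,d\mathbf u\le C^k\eta^{d+4}\qquad(k\ge2). \tag{9}$$

**Step 2: configurations without overlap.** An empty fine cell does not affect $\nu_{\mathbf u}$. Suppose that a fine cell contains exactly one point. Its phase $\theta=U_c+b_cs_cv_1$ at that point is uniform and independent of $s_c$. The mark depends on the cell only through $\theta$, and

$$\nabla\psi_c=\gamma r(\nabla\beta+ib_cs_c\beta e_1)e^{i\theta}.$$

The weight $q$ is affine in this gradient. Averaging over $s_c$ therefore removes $b_c$ exactly. In particular, $\nu_{\mathbf u}=\nu'_{\mathbf u}$ unless two points share an active fine cell.

Call a pair *close* if its distance is at most $4\sqrt d\,\eta$. Configurations with two distinct close pairs have volume at most $C^k\eta^{2d}\le C^k\eta^{d+4}$, so their contribution satisfies (9).

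It remains to consider configurations with exactly one close pair, say $u_1,u_2$, lying in one active cell $c$. Write $s=|u_1-u_2|$ and $R_i=|u_i-u_1|$ for $i\ge3$. Then $R_i\ge\max\{2s,\eta\}$, and $s>0$ almost everywhere.

**Step 3: masking one overlapping pair.** By Step 2, we may set all other active flags to zero. Condition on the variables of those cells, and on $\psi_c$ up to sign. Its two signs are equally likely.

Let $\nu(t)$ be the measure obtained by using $t\psi_c$ in the marks and in $\langle V,\nabla\psi\rangle$, with $\bar q$ unchanged. The conditional measure is $(\nu(1)+\nu(-1))/2$, while $\nu(0)$ does not depend on $\psi_c$ or $b_c$. We claim that

$$h^2\Big(\frac{\nu(1)+\nu(-1)}2,\nu(0)\Big)\le C^k\zeta^4,\qquad \zeta=\eta\prod_{i\ge3}R_i^{-1}. \tag{10}$$

Define the polynomials

$$I(u)=\prod_{i\ge3}\frac{\langle u_i-u,u_i-u_1\rangle}{R_i^2},$$

$$p(u)=\eta^2I(u)\left[\Psi(u_1)+\Big(\frac{\Psi(u_2)}{I(u_2)}-\Psi(u_1)\Big)\frac{\langle u-u_1,u_2-u_1\rangle}{s^2}\right].$$

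Then $p$ has degree less than $k$, equals $\eta^2\Psi$ at $u_1,u_2$, and vanishes at the other points.

Each factor of $I(u_2)$ is within $\min\{1/2,s/\eta\}$ of $1$. Hence $|\Psi(u_2)/I(u_2)-\Psi(u_1)|\le C^ks/\eta$. The $i$th factor of $I$ has coefficients of size $O(1/R_i)$. It follows that the rescaled coefficients $\widetilde p_\alpha=2^{|\alpha|}p_\alpha$ satisfy

$$\|\widetilde p\|_1\le C^k\zeta.$$

Condition also on the coefficients of $\Phi$ of degree at least $k$. Let $\xi$ be the vector of remaining coefficients, with density $\pi$. Since $\chi(u_1)=\chi(u_2)=1$, the marks at parameters $(t,\xi)$ equal those at $(0,\xi+t\widetilde p)$. Thus all the measures $\nu(t)$ are pushforwards, under the same map, of

$$F_t(\xi)=\pi(\xi-t\widetilde p)\,w_t(\xi-t\widetilde p),$$

where $w_t=e^{-\mu\int\bar q\,du}\prod_iq_t(u_i)$ and $q_t$ is the modified weight.

We check the hypotheses of Lemma A.2. On the support of $\pi$, each $q_t$ lies in $[1/2,2]$. Both $q_t$ and $\bar q$ are quadratic in $(t,\xi)$. Along $t\mapsto(t,\xi-t\widetilde p)$, their first derivatives are $O(\|\widetilde p\|_1+Hr)$, and their second derivatives are at most a constant times the square of this quantity. Since $Hr\le\eta\le C^k\zeta$, along this path

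$$w_t\le2^k,\qquad |\partial_t\log w_t|\le C^k\zeta,\qquad |\partial_t^2\log w_t|\le C^k\zeta^2.$$

The one-dimensional coefficient density has a $C^2$ fourth root, so $F_t^{1/4}$ is $C^2$ in $t$. The first logarithmic derivative of that density has a finite fourth moment, and its second has a finite second moment. By Minkowski's inequality, the first and second derivatives of $\log\pi$ in direction $\widetilde p$ have $L^4(\pi)$ and $L^2(\pi)$ norms at most $C\|\widetilde p\|_1$ and $C\|\widetilde p\|_1^2$, respectively.

Lemma A.2 now applies with $\Gamma=C^k\zeta^4$. Averaging over the higher coefficients proves (10).

**Step 4: integration.** By convexity, both $\nu_{\mathbf u}$ and $\nu'_{\mathbf u}$ are within $C^k\zeta^4$ in $h^2$ of the same average of $\nu(0)$. Hence $h^2(\nu_{\mathbf u},\nu'_{\mathbf u})\le C^k\zeta^4$.

There are at most $k^2$ choices of the close pair, and its positions have volume $O(\eta^d)$. Each remaining position contributes a factor

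$$\int_{(-1,1)^d}|u-u_1|^{-4}\,du\le C,$$

because $d>4$. The total is at most $C^k\eta^{d+4}$. This proves (9), and hence (8) and Theorem 5.1. ∎
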